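\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sigr}{\sigma_\varepsilon}
\newcommand{\hz}{\hat z}
\newcommand{\IMSE}{\mathrm{IMSE}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A square-root rule for the number of replications\\ in Sobol index estimation by Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

A budget of $T$ runs of a stochastic simulator is spent on $n$ points drawn from the input distribution, with $T/n$ replications at each point. A Sobol index is then computed from the Gaussian process predictor. How small can $n$ be without loss of accuracy on the index? We answer this question for Gaussian inputs and $n=T^{\beta+o(1)}$. For tensorised Mat\'ern kernels with $\nu>1/2$, the threshold is $\beta=1/2$, whatever the regularity and the dimension. Above it, the index has the same normal limit as without replication. Below it, the best possible error is $n^{-1+o(1)}$. For the Gaussian kernel the threshold is strictly smaller than $1/2$, because the predictor extrapolates beyond the design. We determine it by solving a free boundary problem in the complex plane explicitly. For this kernel and every $\beta>0$, we obtain the exact exponent of the error and a central limit theorem, and we show that no estimator does better.

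\paragraph{Keywords:} Sobol index, stochastic simulators, replications, Gaussian process regression, asymptotic normality, obstacle problem.

\section{Introduction}

The Sobol indices \cite{Sob} of an expensive code are often computed on a Gaussian process meta-model \cite{OO}, \cite{Mar}, \cite{LCI}. If the code is stochastic, its budget $T=nr$ has to be divided between $n$ distinct points and $r$ replications. A small $n$ is attractive, since the predictor requires solving an $n\times n$ linear system.

Le Gratiet \cite{LG} studies the asymptotic normality of a Sobol index estimator in this setting. He first lets $n\to\infty$ at fixed $T$, following \cite{LGG}, and then lets $T\to\infty$ in the resulting idealized model. The parameter $n$ therefore disappears from his conditions, although an actual experiment has $n\le T$. We ask how many distinct points the index really needs. We take Gaussian inputs, as in the application of \cite{LG}. With the Gaussian kernel used there, only $O(\log^dT)$ eigenvalues exceed the noise level, so one might expect a power of $\log T$ to suffice. It turns out that a power of $T$ is necessary, and we find its exponent.

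To our knowledge this question has not been treated. Janon et al.\ \cite{Jan} and Panin \cite{Pan} control the error on the index by the $L^2$ error of the meta-model. We shall see that these two errors can have different exponents. Li, Gao and Du \cite{LGD} bound the $L^2$ error for random designs with replications. They assume uniformly bounded higher moments of the eigenfunctions, which fails for the Gaussian kernel with Gaussian inputs. The balance between $n$ and $r$ is studied in \cite{KM} for nested Monte-Carlo estimators without a meta-model, and in \cite{Bin} for sequential prediction. In kernel quadrature, it is known that a design wider than a Gaussian target can be preferable \cite{Bri}, \cite{BRS}. The same lack of points in the tails is behind our thresholds.

For the Gaussian kernel, the problem is one of stable extrapolation. The closest results are those of Demanet and Townsend \cite{DT} and of Batenkov, Demanet and Mhaskar \cite{BDM}, who find optimal extrapolation errors for classes of analytic and entire functions. Here the observation window is imposed by the design, and the error must be followed through a nonlinear functional. We borrow from the theory of Bergman kernels the comparison of a reproducing kernel with an extremal subharmonic function through H\"ormander's estimate (see \cite{Ber}). A different obstacle problem with a slit is solved in \cite{Sal}.

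The model is given in Section \ref{model} and the results in Section \ref{results}. They are applied in Section \ref{heat} to the example of \cite{LG}. The proofs are in the appendices.

\section{Gaussian process regression with replications}\label{model}

\subsection{The observations and the kernels}

Let $\mu=\mathcal N(0,\sigma_\mu^2\mathbf I)$ on $\R^d$, $d\ge2$. The mean response $f$ is a centered Gaussian process with known kernel $k$. The design points $x_1,\dots,x_n$ are independent with law $\mu$. After averaging the replications, we observe
\[
z_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,n\sigr^2/T),\qquad \sigr>0 .
\]
The process, the design and the $\varepsilon_i$ are mutually independent. We consider the two families of kernels of \cite{LG}. Both have the form $k(x,\tilde x)=\prod_{i=1}^dk_0(|x^{(i)}-\tilde x^{(i)}|/\theta_i)$, with
\[
k_0(u)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\,u)^\nu K_\nu(\sqrt{2\nu}\,u),\ \ \nu>\tfrac12\quad\text{(Mat\'ern)},
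\qquad k_0(u)=e^{-u^2/2}\quad\text{(Gaussian)}.
\]

\subsection{The predictor and the asymptotic regime}

Given the data $(x_i,z_i)_{i\le n}$, the process $f$ is Gaussian with mean and covariance
\[
\hz(x)=\mathbf k(x)'\Big(\mathbf K+\frac{n\sigr^2}{T}\mathbf I\Big)^{-1}\mathbf z,\qquad
k_{T,n}(x,\tilde x)=k(x,\tilde x)-\mathbf k(x)'\Big(\mathbf K+\frac{n\sigr^2}{T}\mathbf I\Big)^{-1}\mathbf k(\tilde x),
\]
where $\mathbf k(x)=[k(x,x_i)]_i$, $\mathbf K=[k(x_i,x_j)]_{i,j}$ and $\mathbf z=(z_i)_i$. We work with this predictor itself, without idealization. Put $\sigma^2_{T,n}(x)=k_{T,n}(x,x)$ and $\IMSE_{T,n}=\int\sigma_{T,n}^2\,d\mu$. Throughout the paper,
\[
T\to\infty,\qquad \log n/\log T\to\beta\in(0,1].
\]
Probabilities refer jointly to $f$, the design and the noise. We write $Y\le T^{c+o_P(1)}$ if $\PP(Y\le T^{c+\epsilon})\to1$ for every $\epsilon>0$, and similarly for lower bounds and equalities.

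\section{Asymptotic normality and the number of design points}\label{results}

\subsection{The Sobol index of the predictor}

Split the input $X\sim\mu$ into two nonempty groups of coordinates $(X^1,X^2)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2_\mu$, and define the orthogonal projections
\[
P_1g=\E_X[g(X)|X^1]-\E_X[g(X)],\qquad P_2g=g-\E_X[g(X)|X^1].
\]
With $V_i(g)=\|P_ig\|^2$ and $V=V_1+V_2$, the closed Sobol index of $X^1$ is $S(g)=V_1(g)/V(g)$. Its gradient in $L^2_\mu$ satisfies
\begin{equation}\label{psi}
\psi_g=\frac{2\,(V_2(g)P_1g-V_1(g)P_2g)}{V(g)^2},\qquad \|\psi_g\|^2=\frac{4S(g)(1-S(g))}{V(g)} .
\end{equation}
We estimate $S(f)$ by $S(\hz)$, and the variance of its error by
\[
v_{T,n}=\iint\psi_{\hz}(x)\,k_{T,n}(x,\tilde x)\,\psi_{\hz}(\tilde x)\,d\mu(x)\,d\mu(\tilde x).
\]
Let $N$ denote a standard normal variable. We say that $S(\hz)$ is \emph{asymptotically normal and optimal} if
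\begin{equation}\label{normal}
\frac{S(\hz)-S(f)}{\sqrt{v_{T,n}}}\overset{\mathcal L}{\longrightarrow}N
\quad\text{and}\quad
\limsup\PP\big(|\tilde S-S(f)|\le t\sqrt{v_{T,n}}\big)\le\PP(|N|\le t)
\end{equation}
for every $t>0$ and every estimator $\tilde S$ based on the same data.

\subsection{The square-root rule}

\begin{theorem}\label{thm1}
(i) For both families of kernels, if $\beta>1/2$, then (\ref{normal}) holds and
\begin{equation}\label{free}
T\,v_{T,n}\overset{\PP}{\longrightarrow}\frac{4\sigr^2\,S(f)(1-S(f))}{V(f)} .
\end{equation}
(ii) For the Mat\'ern kernels, if $\beta\le1/2$, then $|S(\hz)-S(f)|=T^{-\beta+o_P(1)}$, and every estimator satisfies $|\tilde S-S(f)|\ge T^{-\beta+o_P(1)}$.
\end{theorem}

The limit (\ref{free}) covers the case $n=T$. Hence up to $T^{1/2-\epsilon}$ replications cost nothing to first order. The exponent $1/2$ has a simple explanation. The design leaves unexplored a region of probability about $1/n$. A Mat\'ern process remains unknown there, which causes an error of about $1/n$ on the index. This error has to be compared with $T^{-1/2}$.

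\subsection{The threshold for the Gaussian kernel}

With the Gaussian kernel, $f$ is an entire function, and precise observations give information on the unexplored region. We measure this information by a function $U_\beta$, which we now define. Let
\[
\theta=\min_i\theta_i,\qquad \sinh\ell_0=\frac{\theta}{2\sigma_\mu},\qquad \kappa=\frac1{\sinh^2\ell_0},\qquad \beta_0=\frac{\tanh\ell_0}{\ell_0}<1 .
\]
\emph{All sums in $j$ run over the odd positive integers.} For $\ell>\ell_0$, set
\[
c_j(\ell)=\frac1{\sinh^2j\ell-\sinh^2\ell_0},\qquad F(\ell)=\sum_jc_j(\ell),\qquad b(\ell)=\frac{-2F(\ell)^2}{\kappa\,(F(\ell)+\ell F'(\ell))}.
\]
If $\beta<\beta_0$, take $\ell>\ell_0$ with $b(\ell)=\beta$ and put $a_j=\sqrt\beta\,c_j(\ell)/F(\ell)$. If $\beta\ge\beta_0$, take $\ell=\ell_0$, $a_1=\sqrt{\beta_0}$ and $a_j=0$ for $j\ge3$. In both cases let
\[
Z(\xi)=\sum_ja_j\cosh j\xi\quad(|\re\xi|<2\ell),\qquad R_0=Z(0),\qquad R_1=Z(\ell).
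\]
The even function $U=U_\beta$ equals $y^2-1$ for $|y|\le R_0$ and $0$ for $|y|\ge R_1$. In between it is given by
\begin{equation}\label{Ureal}
U(Z(s))=-\kappa\int_s^\ell\big(Z(2\ell-u)-Z(u)\big)Z'(u)\,du,\qquad 0<s<\ell .
\end{equation}

\begin{prop}\label{obstacle}
The function $U$ is well defined. It extends to a continuous function on $\C$, which is the largest subharmonic function $u$ such that
\begin{equation}\label{constraints}
u(\zeta)\le\kappa(\im\zeta)^2\ \text{ on }\C,\qquad u(y)\le y^2-1\ \text{ on }[-\sqrt\beta,\sqrt\beta].
\end{equation}
The extension is invariant under conjugation, is $C^1$ outside $I=[-R_0,R_0]$, and equals $\kappa(\im\zeta)^2$ outside a bounded set.
\end{prop}

The first constraint comes from the prior and the second from the observations. Define
\[
\gamma(\beta)=\min_{y\in\R}\big(2y^2-U_\beta(y)\big),\qquad \alpha(\beta)=\min_{y\in\R}\big(y^2-U_\beta(y)\big).
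\]

\begin{prop}\label{exponents}
There is $\beta_S>0$, depending only on $\theta/\sigma_\mu$, such that $\gamma$ increases strictly and continuously from $0$ to $1$ on $(0,\beta_S]$, and $\gamma=1$ on $[\beta_S,1]$. It satisfies
\begin{equation}\label{bounds}
\frac12\Big(1-\frac\theta{\sigma_\mu}\Big)_+^2\le\beta_S\le\frac{\beta_0}{1+\beta_0}<\frac12 .
\end{equation}
If $\beta>\beta_S$, then $2y^2-U_\beta(y)>1$ for all real $y\ne0$. Moreover $\gamma(\beta)<2\alpha(\beta)$ for all $\beta$, and $\alpha(\beta)<\gamma(\beta)$ for $\beta<\beta_0$.
\end{prop}

\begin{theorem}\label{thm2}
For the Gaussian kernel and every $\beta\in(0,1]$, property (\ref{normal}) holds, and
\[
v_{T,n}=T^{-\gamma(\beta)+o_P(1)},\qquad\text{whereas}\qquad \IMSE_{T,n}=T^{-\alpha(\beta)+o_P(1)} .
\]
If $\beta>\beta_S$, then (\ref{free}) holds. If $\beta<\beta_S$, no estimator of $S(f)$ has an error $O_P(T^{-1/2})$.
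\end{theorem}

The intervals $S(\hz)\pm t\sqrt{v_{T,n}}$ thus have the right asymptotic level on both sides of the threshold. The threshold depends neither on $d$ nor on the group $X^1$. By (\ref{bounds}), it tends to $1/2$ as $\theta/\sigma_\mu\to0$. So $1/2$ is also the best exponent that is valid for all Gaussian kernels. Finally, $\alpha<\gamma$ for $\beta<\beta_0$, so a bound on the index error by $\IMSE_{T,n}^{1/2}$ loses a power of $T$ in this range and cannot locate $\beta_S$.

\subsection{The number of Monte-Carlo particles}

Let $(X_i,\tilde X_i)_{i\le m}$ be independent copies of $((X^1,X^2),(X^1,\tilde X^2))$, where $\tilde X^2$ is an independent copy of $X^2$. They are independent of $f$ and of the data. The estimator used in \cite{LG} is $S_m(g)=\Phi(m^{-1}\sum_{i\le m}W_i(g))$, where
\[
W_i(g)=\big(g(X_i)g(\tilde X_i),\,g(X_i),\,g(\tilde X_i),\,g(X_i)^2\big),\qquad \Phi(w)=\frac{w_1-w_2w_3}{w_4-w_2^2}.
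\]
Given $f$, the variable $\sqrt m(S_m(f)-S(f))$ is asymptotically normal \cite{Jan}. For the Mat\'ern kernels, put $\gamma(\beta)=\min(1,2\beta)$.

\begin{cor}\label{MC}
Let $m=T^{c+o(1)}$ with $c>0$. If $c<\gamma(\beta)$, then $\sqrt m\,(S_m(\hz)-S_m(f))\to0$ in probability, so the meta-model does not change the normal limit. If $c>\gamma(\beta)$, then $\sqrt m\,|S_m(\hz)-S(f)|\to\infty$ in probability.
\end{cor}

\section{Illustration on the heat equation model}\label{heat}

The model fitted to the heat equation in \cite{LG} has a Gaussian kernel, $\sigma_\mu=2$ and $\theta=1.00$. Its variance parameter does not affect the exponents. Then $\ell_0\approx0.247$ and $\beta_0\approx0.980$, and (\ref{bounds}) gives $1/8\le\beta_S<0.495$.

The idealized IMSE of this model is $T^{-1+o(1)}$. For $\beta_S<\beta<0.98$, the actual IMSE is larger by a power of $T$, yet the Sobol index is as accurate as without replication. The idealized model also allows $m=T^c$ particles for every $c<1$. By Corollary \ref{MC}, this prescription is valid for the actual predictor if and only if $\beta\ge\beta_S$.

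\section{Conclusion}

With Gaussian inputs, the number of distinct points needed for a Sobol index is governed by the tails of the design. It is $T^{1/2+o(1)}$ for tensorised Mat\'ern kernels and $T^{\beta_S+o(1)}$ for the Gaussian kernel. The results concern a known kernel and a design drawn from the input law. They do not identify the factors $T^{o(1)}$, which may matter for moderate budgets. At the threshold itself they give the exponent of the error but not its constant.

\appendix

\section{Preliminary estimates}

We rescale the inputs so that $\mu$ has density $p(x)=\pi^{-d/2}e^{-|x|^2}$, and put $L=\log T$ and $\tau=T/\sigr^2$. Let $H$ be the reproducing kernel Hilbert space of $k$. We have $|h|\le\|h\|_H$ on $\R^d$. The spectral density of $k$ is positive, so $H$ is dense in $L^2_\mu$. Hence the law of $f$ has full support in $L^2_\mu$, and $V_1(f),V_2(f)>0$ almost surely.

The function $k_{T,n}$ is the reproducing kernel of $H$ for the norm
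\[
\|h\|_n^2=\|h\|_H^2+\frac\tau n\sum_{i=1}^nh(x_i)^2 .
\]
Therefore
\begin{equation}\label{dual}
\sigma_{T,n}(x)=\sup_{\|h\|_n\le1}h(x),\qquad \sqrt{v_{T,n}}=Q(\psi_{\hz}),\quad\text{where}\quad Q(\psi)=\sup_{\|h\|_n\le1}\langle\psi,h\rangle .
\end{equation}
The seminorm $Q$ depends only on the design, and $Q(\psi)\le\IMSE_{T,n}^{1/2}\|\psi\|$.

A \emph{cube} is a closed unit cube of the integer lattice. For a finite union $A$ of cubes, $p_A$ and $\bar p_A$ are the minimum and maximum of $p$ on $A$. A cube is \emph{central} if it meets $\{|x|^2\le2L\}$. There are $O(L^{d/2})$ central cubes, and they satisfy $\bar p_C\le T^{o(1)}p_C$ uniformly. The sum of $\bar p_C$ over the other cubes is at most $T^{-2+o(1)}$. We set
\[
\rho_C^2=\sup_{\|h\|_n\le1}\int_Ch^2\,dx\le1 .
\]

\subsection{Local bounds}

Fix $q\in(1/(2\nu+1),1/2)$ for a Mat\'ern kernel, and any $q\in(0,1/2)$ for the Gaussian kernel.

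\begin{lemma}\label{local}
There is $M$ such that $\sup_Ch^2\le M(\int_Ch^2dx)^{1-q}\|h\|_H^{2q}$ for all $h\in H$ and all cubes $C$.
\end{lemma}

\begin{proof}
The one-dimensional Mat\'ern space on $[0,1]$ is the Sobolev space of order $\nu+1/2$. Let $(\lambda_i,\phi_i)$ be its Mercer system for the Lebesgue measure, and $h_i$ the coefficients of $h$. The squared norm $\sum\lambda_i^{-q}h_i^2$ defines the interpolation space of parameter $q$ between $L^2$ and this space \cite{SS}. It is the Sobolev space of order $q(\nu+1/2)>1/2$, which embeds in $C[0,1]$. Hence $\sum\lambda_i^q\phi_i^2$ is bounded. The same follows for the tensor product system on a cube, with a bound $M$ that does not depend on the cube, by stationarity. The Cauchy--Schwarz and H\"older inequalities give
\[
h(x)^2\le M\sum\lambda_i^{-q}h_i^2\le M\Big(\sum h_i^2\Big)^{1-q}\Big(\sum h_i^2/\lambda_i\Big)^q ,
\]
and the last sum is at most $\|h\|_H^2$. By comparison of spectral densities, the Gaussian space embeds continuously in every Mat\'ern space. This covers the second case.
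\end{proof}

\begin{lemma}\label{sampling}
Let $A$ be a nonrandom finite union of cubes, and let $0<t\le\tau$ satisfy $(tp_A)^q\le np_Ae^{-\sqrt L}$. For $T$ large, uniformly in $A$ and $t$, with probability at least $1-1/T$,
\[
(1-1/L)\,t\int_Ah^2\,d\mu\le\|h\|_n^2\qquad\text{for all }h\in H.
\]
\end{lemma}

\begin{proof}
We use the following inequality \cite[Theorem 1.1]{MU}. Let $Y_1,\dots,Y_n$, $n\ge3$, be i.i.d.\ in a separable Hilbert space, with $|Y_i|^2\le B$ and $\|\E\,Y_1\otimes Y_1\|_{\rm op}\le1$. Then, for $0<\delta<1$,
\[
\PP\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i-\E\,Y_1\otimes Y_1\Big\|_{\rm op}\ge\delta\Big)\le2n\,e^{-n\delta^2/(21B)} .
\]
Give $H$ the norm $|h|^2=\|h\|_H^2+t\int_Ah^2d\mu$, and let $Y_i$ represent the functional $h\mapsto\sqrt t\,\mathbf 1_A(x_i)h(x_i)$. By Lemma \ref{local}, $|Y_i|^2\le Mt(tp_A)^{q-1}\le Mne^{-\sqrt L}$. Take $\delta=1/L$. With probability at least $1-1/T$, we get for all $h$
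\[
\|h\|_n^2\ge\|h\|_H^2+\frac tn\sum_i\mathbf 1_A(x_i)h(x_i)^2\ge(1-\delta)|h|^2 .\qedhere
\]
\end{proof}

Apply Lemma \ref{sampling} to each central cube, with the largest admissible $t$. With probability tending to one, all central cubes satisfy
\begin{equation}\label{rho}
\rho_C^2\le T^{o(1)}\Big(\frac1{Tp_C}+\min\big\{1,(np_C)^{-1/q}\big\}\Big),\qquad \sup_C\sigma_{T,n}^2\le M\rho_C^{2(1-q)},
\end{equation}
where the second bound is Lemma \ref{local}. Both $1/(2q)$ and $(1-q)/q$ exceed $1$, and $\min\{1,u^{-c}\}\le1/u$ for $c\ge1$. It follows that, on the same event,
\begin{equation}\label{crude}
\bar p_C\,\rho_C\le T^{o(1)}\Big(\sqrt{\frac{p_C}T}+\frac1n\Big),\qquad \IMSE_{T,n}\le T^{o(1)}\Big(T^{q-1}+\frac1n\Big).
\end{equation}

\subsection{Linearization of the index}

For $\delta>0$, let $A_\delta$ be the union of the cubes that meet $\{|x|^2\le\delta L\}$, and $B_\delta$ the union of the other cubes.

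\begin{lemma}\label{linear}
\begin{itemize}
\item[(a)] There is a standard normal variable $N$, independent of the data, such that
\[
S(f)-S(\hz)=\sqrt{v_{T,n}}\,N+O_P(\IMSE_{T,n}),\qquad \sqrt{v_{T,n}}=Q(\psi_f)+O_P(\IMSE_{T,n}).
\]
If $\IMSE_{T,n}/Q(\psi_f)\to0$ in probability, then (\ref{normal}) holds.
\item[(b)] For a nonrandom union $B$ of cubes, $Q(\psi_f\mathbf 1_B)=O_P(\sum_{C\subset B}\bar p_C\rho_C)$.
\item[(c)] $\sqrt\tau\,Q(\psi_f)\ge\|\psi_f\|-o_P(1)$.
\item[(d)] Suppose that $q+\delta<\beta$, and that $Q(\psi_f\mathbf 1_{B_\delta})$ and $\IMSE_{T,n}$ are $o_P(T^{-1/2})$. Then (\ref{normal}) and (\ref{free}) hold.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given the data, $e=f-\hz$ is centered Gaussian with covariance $k_{T,n}$. So $\|e\|^2=O_P(\IMSE_{T,n})$, which tends to $0$ by (\ref{crude}). Since $S$ is smooth on $\{V>0\}\subset L^2_\mu$,
\[
S(f)-S(\hz)=\langle\psi_{\hz},e\rangle+O_P(\|e\|^2),\qquad\|\psi_{\hz}-\psi_f\|=O_P(\|e\|).
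\]
Given the data, $\langle\psi_{\hz},e\rangle$ has law $\mathcal N(0,v_{T,n})$. This proves the first expansion. The second follows from $Q(\psi)\le\IMSE_{T,n}^{1/2}\|\psi\|$. Under the stated condition, $(\tilde S-S(f))/\sqrt{v_{T,n}}=\Delta-N+o_P(1)$, where $\Delta$ depends only on the data and vanishes for $\tilde S=S(\hz)$. As $\PP(|\Delta-N|\le t)\le\PP(|N|\le t)$, we obtain (\ref{normal}).

(b) We have $Q(\psi_f\mathbf 1_C)\le\bar p_C\rho_C(\int_C\psi_f^2dx)^{1/2}$ and $|\psi_f|\le2(|P_1f|+|P_2f|)/V(f)$. Moreover $\E[P_if(x)^2]\le4$ for all $x$, and $f$ is independent of the design. Sum over $C$ and apply Markov's inequality given the design.

(c) For fixed $h\in H$, the law of large numbers gives $\|h\|_n^2/\tau\to\|h\|^2$. Condition on $f$, and take $h$ close to $\psi_f$ in $L^2_\mu$ in the bound $Q(\psi_f)\ge\langle\psi_f,h\rangle/\|h\|_n$.

(d) Lemma \ref{sampling} applies with $A=A_\delta$ and $t=\tau$, so $\sqrt\tau\,Q(\psi_f\mathbf 1_{A_\delta})\le\|\psi_f\|+o_P(1)$. With (c) and the hypothesis, $\sqrt\tau\,Q(\psi_f)\to\|\psi_f\|>0$. We conclude by (a) and (\ref{psi}).
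\end{proof}

\section{Proof of Theorem \ref{thm1}}

(i) Take $0<\delta<\beta-q$. By (\ref{crude}) and Lemma \ref{linear}(b),
\[
Q(\psi_f\mathbf 1_{B_\delta})\le T^{o_P(1)}\big(T^{-(1+\delta)/2}+T^{-\beta}\big),\qquad \IMSE_{T,n}\le T^{o_P(1)}\big(T^{q-1}+T^{-\beta}\big).
\]
Both are $o_P(T^{-1/2})$, and Lemma \ref{linear}(d) applies.

(ii) The same estimates with $B=\R^d$ bound $Q(\psi_f)$ and $\IMSE_{T,n}$ by $T^{-\beta+o_P(1)}$. Lemma \ref{linear}(a) gives the upper bound.

For the lower bound, fix $\epsilon>0$. The Mat\'ern space contains all smooth functions with compact support. Choose such a function $h_0$, odd in the second group of variables, with $\|h_0\|_H=1$. Let $h=h_0(\cdot-x_0)$, where $x_0=(x_0^1,0)$ and $|x_0|^2=(\beta+\epsilon/2)L$. Then
\[
\|h\|_H=1,\qquad P_1h=0,\qquad P_2h=h,\qquad\|h\|^2=T^{-\beta-\epsilon/2+o(1)} .
\]
Write $f=f_0+N_0h$, with $N_0$ standard normal and independent of $f_0$. With probability tending to one, no design point lies in the support of $h$. In that case $\tilde S$ equals the estimator $\tilde S_0$ computed from the observations $f_0(x_i)+\varepsilon_i$.

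We have $V(f)=V_1(f_0)/S(f)$. So on the event $|\tilde S_0-S(f)|\le T^{-\beta-\epsilon}$,
\[
|V(f)-V_1(f_0)/\tilde S_0|=O_P(T^{-\beta-\epsilon})=o_P(\|h\|^2).
\]
Given $f_0$, the design and the noise, $V(f)$ is a quadratic polynomial in $N_0$ with leading coefficient $\|h\|^2$. It falls in any given interval of length $\delta\|h\|^2$ with probability at most $2\sqrt\delta$. Hence the probability of the above event tends to zero. \qed

\section{The extremal function}

\subsection{Proof of Proposition \ref{obstacle}}

We write $\zeta=y+i\eta$ and $\xi=s+it$. If $(b_j)$ is summable and $b_1>b_3\ge b_5\ge\dots\ge0$, summation by parts gives
\begin{equation}\label{abel}
\sum_jb_j\sin jt=\sum_j(b_j-b_{j+2})\frac{\sin^2((j+1)t/2)}{\sin t}>0,\qquad0<t<\pi .
\end{equation}
The function
\begin{equation}\label{decr}
u\longmapsto\frac{u\cosh u}{\sinh^2u-\sinh^2\ell_0}=\frac{u\cosh u}{\sinh^2u}\cdot\frac1{1-\sinh^2\ell_0/\sinh^2u}
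\end{equation}
has a negative derivative on $(\ell_0,\infty)$. Indeed, the second factor decreases, and the first has logarithmic derivative $1/u+\tanh u-2\coth u<0$.

\paragraph{Existence of $\ell$.} By (\ref{decr}), each $\ell c_j(\ell)$ has a negative derivative. So $b$ is positive and continuous. The term $j=1$ dominates at both ends of $(\ell_0,\infty)$, which gives
\begin{equation}\label{blimits}
b(\ell_0+)=\frac2{\kappa\ell_0\sinh2\ell_0}=\beta_0,\qquad b(\ell)\sim\frac{4e^{-2\ell}}{\kappa\ell}\quad(\ell\to\infty).
\end{equation}
Thus $b$ takes every value in $(0,\beta_0)$.

\paragraph{The conformal map.} We have $Z(s+it)=\sum a_j(\cosh js\cos jt+i\sinh js\sin jt)$. By (\ref{decr}), inequality (\ref{abel}) applies to the sequences $ja_j\cosh j\ell$, $ja_j$ and $a_j\sinh j\ell$. Hence, for $0<t<\pi$, the functions $Z(it)$ and $\re Z(\ell+it)$ have negative derivatives, and $\im Z(\ell+it)>0$.

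It follows that $Z$ is injective on the boundary of the rectangle $\mathcal R=\{0<s<\ell,\ 0<t<\pi\}$. It maps the side $s=0$ onto $I$ and the horizontal sides onto $\pm[R_0,R_1]$. It maps the side $s=\ell$ onto a graph above $[-R_1,R_1]$. By the argument principle, $Z$ maps $\mathcal R$ conformally onto the region between this graph and the real axis. Let $\Omega$ be the region between the graph and its mirror image. Its boundary is the regular curve $t\mapsto Z(\ell+it)$.

\paragraph{The extension of $U$.} For $0<\re\xi<2\ell$, let
\[
G(\xi)=\kappa\big(Z(2\ell-\xi)-Z(\xi)\big)=2\kappa\sum_ja_j\sinh j\ell\,\sinh j(\ell-\xi).
\]
The number $\Lambda=a_j(\sinh^2j\ell-\sinh^2\ell_0)$ does not depend on $j$. It is positive if $\beta<\beta_0$ and zero otherwise. From $\kappa+2=\kappa\cosh2\ell_0$ and $2\sum_je^{-j\xi}=1/\sinh\xi$, we get
\begin{equation}\label{G}
G(\xi)-2Z(\xi)=\frac{\kappa\Lambda}{\sinh\xi}-\kappa\sum_ja_j\big(\cosh2\ell_0-e^{-2j\ell}\big)\sinh j\xi .
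\end{equation}
Since $Z'$ vanishes on $i\pi\mathbb Z$, the product $GZ'$ extends holomorphically to $|\re\xi|<2\ell$. Define
\[
U(Z(\xi))=\re\int_\ell^\xi G(u)Z'(u)\,du\qquad(\xi\in\overline{\mathcal R}),
\]
so that $\partial_yU-i\partial_\eta U=G$. Extend $U$ by $U(\bar\zeta)=U(\zeta)$, and by $\kappa\eta^2$ outside $\overline\Omega$.

On the horizontal sides of $\mathcal R$, $G$ is real. So $U$ is harmonic in $\Omega\setminus I$, by reflection. On the side $s=\ell$, $G=-2i\kappa\im Z$. So $U$ and $\kappa\eta^2$ have the same gradient on $\partial\Omega$, and the same values since both vanish at $R_1$. Thus $U$ is $C^1$ outside $I$, where its distributional Laplacian is $2\kappa\mathbf 1_{\Omega^c}\ge0$.

On the side $s=0$, the right side of (\ref{G}) is imaginary. So $U=y^2-D$ on $I$, for a constant $D$. To find $D$, average $U(Z(s+it))$ over $t\in(0,\pi)$. The average is $\frac12\sum a_j^2-D$ at $s=0$ and $\frac\kappa2\sum a_j^2\sinh^2j\ell$ at $s=\ell$. Its derivative in $s$ is the constant term of $GZ'$ as a Laurent series in $e^{2\xi}$, namely $\frac\kappa2\sum ja_j^2\sinh2j\ell$. Therefore
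\begin{equation}\label{D}
D=\frac\kappa2\sum_ja_j^2\big(j\ell\sinh2j\ell-\sinh^2j\ell+\sinh^2\ell_0\big).
\end{equation}
If $\beta<\beta_0$, this equals $\beta/b(\ell)$, because $F'=-\sum jc_j^2\sinh2j\ell$. If $\beta\ge\beta_0$, it equals $\beta_0\ell_0\coth\ell_0$. In both cases $D=1$.

\paragraph{The constraints and maximality.} For $\xi\in\mathcal R$,
\[
\partial_\eta(U-\kappa\eta^2)=-\kappa\im\big(Z(2\ell-\xi)+Z(\xi)\big)=\kappa\sum_j\big(a_j\sinh2j\ell\big)\,\frac{\sinh j(\ell-s)}{\sinh j\ell}\,\sin jt .
\]
The ratio decreases in $j$, because $u\coth u$ is increasing. If $\beta<\beta_0$, then $a_j\sinh2j\ell$ is a multiple of $\coth j\ell$ times the second factor of (\ref{decr}) at $u=j\ell$, so it also decreases. If $\beta\ge\beta_0$, only one term is present. By (\ref{abel}) the sum is positive. Hence $U-\kappa\eta^2$ is nondecreasing in $|\eta|$, and
\[
U(y)\le U(y+i\eta)\le\kappa\eta^2 .
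\]
The first inequality and the convexity of $y^2-1$ give the sub-mean value property at interior points of $I$. The two endpoints are removable since $U$ is continuous. So $U$ is subharmonic on $\C$.

If $\beta<\beta_0$, then $R_0=\sqrt\beta$ and the second constraint in (\ref{constraints}) is an equality. If $\beta\ge\beta_0$, then (\ref{G}) gives $U'(y)<2y$ on $(R_0,R_1)$, and symmetrically on the negative side. So in this case
\begin{equation}\label{super}
U(y)\le y^2-1\quad\text{for all }y\in\R .
\end{equation}
Finally, let $u$ be subharmonic and satisfy (\ref{constraints}). Then $u\le U$ on $I$ and outside $\Omega$. By the maximum principle, $u\le U$ on $\Omega\setminus I$ as well. This maximality shows that $U$ is even and does not depend on the choice of $\ell$. By construction it agrees with (\ref{Ureal}). \qed

\subsection{Proof of Proposition \ref{exponents}}

On $(R_0,R_1)$ we have $U'=G>0$, and $U'(R_1)=0$. Hence $U<0$ on $(-R_1,R_1)$, and a minimizer $y_1$ of $y^2-U$ lies in this interval. Thus $\gamma\le2y_1^2-U(y_1)<2\alpha$. If $\beta<\beta_0$, then $U'(R_0+)=+\infty$ by (\ref{G}), so $\alpha<1$. This proves $\alpha<\gamma$ when $\gamma=1$. When $\gamma<1$, the minimizers of $2y^2-U$ are nonzero, and again $\alpha<\gamma$.

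Put $J(\beta)=\min_{y\ge\sqrt\beta}(2y^2-U_\beta(y))$. For $y^2\le\beta$ we have $2y^2-U_\beta(y)\ge1+y^2$, with equality at $0$. So $\gamma=\min(1,J)$. By (\ref{super}), $J(\beta)\ge1+\beta$ for $\beta\ge\beta_0$. For $\beta<\beta_0$ we have $0<J(\beta)<2R_1^2$, since $U'(R_1)=0$. We claim that
\begin{equation}\label{J}
\frac\beta{\beta'}\,J(\beta')\le J(\beta)<J(\beta'),\qquad0<\beta<\beta'\le\beta_0 .
\end{equation}

Let $\lambda^2=\beta/\beta'$. The function $U_\beta(\lambda\,\cdot)$ satisfies (\ref{constraints}) for $\beta'$, so it is at most $U_{\beta'}$. As $U_{\beta'}\le0$ on $\R$, we get $2(\lambda y)^2-U_\beta(\lambda y)\ge\lambda^2(2y^2-U_{\beta'}(y))$. This gives the first inequality.

For the second, let $\Omega$, $I$, $R_0$, $R_1$ refer to $\beta$. By maximality, $U_{\beta'}-U_\beta\le0$. This difference is subharmonic on the connected set $\Omega\setminus I$. It is not identically zero there, because $U_\beta'(R_0+)=+\infty$ while $U_{\beta'}(y)=y^2-1$ near $R_0$. So it is negative, and $2y^2-U_{\beta'}(y)>J(\beta)$ for $\sqrt{\beta'}\le y<R_1$. For $y\ge R_1$ the same inequality follows from $2R_1^2>J(\beta)$. This proves (\ref{J}).

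By (\ref{J}), $J$ is continuous and strictly increasing on $(0,\beta_0]$. As $\beta\to0$ we have $\ell\to\infty$, and (\ref{blimits}) gives $R_1^2\sim\beta\cosh^2\ell\sim1/(\kappa\ell)$. So $J(0+)=0$. Let $\beta_S$ be the unique solution of $J=1$. Then $J>1$ on $(\beta_S,1]$, which proves the assertion on $2y^2-U_\beta$. Taking $\beta=\beta_S$ and $\beta'=\beta_0$ in (\ref{J}) gives the upper bound in (\ref{bounds}).

For the lower bound, note that the $j$th bracket in (\ref{D}) is at least $\sinh^2j\ell$. So $a_1\sinh\ell\le\sqrt{2/\kappa}$. Since $a_j\sinh^2j\ell$ decreases in $j$,
\[
R_1-R_0=\sum_j\frac{a_j\sinh^2j\ell}{1+\cosh j\ell}\le a_1\sinh^2\ell\sum_j2e^{-j\ell}=a_1\sinh\ell\le\frac\theta{\sqrt2\,\sigma_\mu}.
\]
At $\beta=\beta_S$ we have $2R_1^2>1$ and $R_0=\sqrt{\beta_S}$, which gives the result. \qed

\section{Proof of Theorem \ref{thm2}}

After rescaling, $k(x,\tilde x)=\prod_i\exp(-\kappa_i(x^{(i)}-\tilde x^{(i)})^2/4)$, where $\kappa_i=4\sigma_\mu^2/\theta_i^2\le\kappa$. Choose $i_0$ with $\kappa_{i_0}=\kappa$. We use two facts from \cite{SHS}. First, each $h\in H$ extends to an entire function with
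\begin{equation}\label{growth}
|h(w)|^2\le\|h\|_H^2\,e^{\kappa|\im w|^2},\qquad w\in\C^d .
\end{equation}
Second, let $h$ be an entire function of one variable, real on $\R$, and let $dA$ be the area measure. If $\frac\kappa{2\pi}\int_\C|h(w)|^2e^{-\kappa(\im w)^2}dA$ is finite, then $h$ belongs to the space of the kernel $e^{-\kappa(x-\tilde x)^2/4}$, and this integral is its squared norm.

\subsection{Upper bounds}

We claim that, for every $\epsilon>0$, with probability tending to one,
\begin{equation}\label{profile}
\sigma_{T,n}^2(\sqrt L\,y)\le T^{U(|y|)+\epsilon}\qquad\text{for all }y\in\R^d .
\end{equation}
Fix $\lambda\in(0,1)$ and $q<(1-\lambda^2)\beta$. On the cubes that meet $\{|x|^2\le\lambda^2\beta L\}$, we have $(np_C)^{-1/q}\le1/T$ for large $T$. So (\ref{rho}) gives $\sigma_{T,n}^2(x)\le T^{-1+2q}e^{|x|^2}$ on this ball. Let $\|h\|_n\le1$ and let $\mathbf u\in\R^d$ be a unit vector. By the last bound and (\ref{growth}), the subharmonic function
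\[
\zeta\longmapsto L^{-1}\log|h(\lambda\sqrt L\,\zeta\,\mathbf u)|^2-2q
\]
satisfies (\ref{constraints}), so it is at most $U$. Hence $\sigma^2_{T,n}(\sqrt L\,y)\le T^{U(|y|/\lambda)+2q}$. On $\R$, the function $U$ is continuous with compact support. Taking $\lambda$ close to $1$ and $q$ small proves (\ref{profile}).

We integrate (\ref{profile}), and we use Lemma \ref{linear}(b) with $\rho_C\le\sup_C\sigma_{T,n}$. This gives
\begin{equation}\label{upper}
\IMSE_{T,n}\le T^{-\alpha+o_P(1)},\qquad Q(\psi_f)\le T^{-\gamma/2+o_P(1)} .
\end{equation}
If $\beta>\beta_S$, then $\min_{y^2\ge\delta}(2y^2-U(y))>1$ for every $\delta>0$. The same computation then gives $Q(\psi_f\mathbf 1_{B_\delta})=o_P(T^{-1/2})$. Also $\alpha>\gamma/2=1/2$. Lemma \ref{linear}(d), with $q$ and $\delta$ small, proves (\ref{free}).

\subsection{Functions that the design cannot detect}

\begin{lemma}\label{peak}
Fix $y_0\in\R$. There are nonrandom entire functions $g=g_T$, real on $\R$, such that
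\[
g(y_0)^2=T^{U(y_0)+o(1)},\qquad|g(\zeta)|^2\le T^{U(\zeta)+o(1)}\ \text{ uniformly for }|\im\zeta|\le1,
\]
and such that $h(x)=g(x^{(i_0)}/\sqrt L)\prod_{i\ne i_0}e^{-\kappa_i(x^{(i)})^2/4}$ satisfies $\|h\|_H\le T^{o(1)}$ and $\|h\|_n\le T^{o_P(1)}$.
\end{lemma}

\begin{proof}
We use H\"ormander's estimate \cite[Theorem 4.4.2]{Hor}. If $\varphi$ is subharmonic on $\C$ and $\int|u|^2e^{-\varphi}dA<\infty$, then $\bar\partial w=u$ has a solution with
\[
\int|w|^2e^{-\varphi}(1+|\zeta|^2)^{-2}dA\le\int|u|^2e^{-\varphi}dA .
\]
Take $\varphi=(L-1)U$ and $u=\bar\partial\chi/(\zeta-y_0)$, where $\chi(\zeta)=\chi_0(L(\zeta-y_0))$ and $\chi_0$ is a fixed smooth cutoff equal to $1$ near $0$. On the support of $\chi$ we have $\varphi=\varphi(y_0)+o(L)$, and $\int|u|^2dA=O(L^2)$. So $g_0=\chi-(\zeta-y_0)w$ is entire, $g_0(y_0)=1$, and
\[
\int|g_0|^2e^{-\varphi}(1+|\zeta|^2)^{-3}dA\le T^{o(1)}e^{-\varphi(y_0)} .
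\]
Averaging $g_0(\zeta)$ with $\overline{g_0(\bar\zeta)}$ keeps these properties and makes $g_0$ real on $\R$.

Set $g=e^{\varphi(y_0)/2}e^{-\kappa\zeta^2/4}g_0$. It has the stated value at $y_0$. Since $|e^{-\kappa\zeta^2/4}|^2=e^{\kappa\eta^2-\kappa|\zeta|^2/2}$,
\begin{equation}\label{L2g}
\int|g|^2e^{-\varphi-\kappa\eta^2}dA\le T^{o(1)} .
\end{equation}
The function $U$ is bounded and uniformly continuous on horizontal strips. So the mean value inequality on discs of radius $1/L$ gives the pointwise bound on $g$. Next, $\varphi+\kappa\eta^2\le L\kappa\eta^2$, so (\ref{L2g}) bounds the norm of $g(\cdot/\sqrt L)$ by $T^{o(1)}$. The other factors of $h$ are kernel sections of norm one. Hence $\|h\|_H\le T^{o(1)}$.

With probability tending to one, all design points lie in $\{|x|^2\le(\beta+\epsilon)L\}$. The expected contribution of this ball to $\frac\tau n\sum h(x_i)^2$ is at most
\[
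T^{o(1)}\max_{y^2\le\beta+\epsilon}T^{1+U(y)-y^2}.
\]
By (\ref{constraints}) and continuity, the largest exponent tends to $0$ with $\epsilon$. Markov's inequality completes the proof.
\end{proof}

In what follows, $x_0$ is the point of the $i_0$th axis with coordinate $\sqrt L\,y_0$. First let $y_0$ minimize $y^2-U$, and let $C$ be a cube containing $x_0$. Lemma \ref{local} holds for every small $q$, so $\int_Ch^2dx\ge T^{U(y_0)+o(1)}$. Thus
\[
\IMSE_{T,n}\ge\|h\|^2/\|h\|_n^2\ge T^{-\alpha+o_P(1)} .
\]
With (\ref{upper}), this proves the assertion on the IMSE.

\subsection{Lower bound for the variance of the index}

It remains to prove
\begin{equation}\label{lower}
Q(\psi_f)\ge T^{-\gamma/2+o_P(1)} .
\end{equation}
Indeed, since $\alpha>\gamma/2$, the bounds (\ref{upper}) and (\ref{lower}) and Lemma \ref{linear}(a) give both (\ref{normal}) and the exponent of $v_{T,n}$. The last assertion of the theorem then follows from (\ref{normal}), because $\gamma<1$ for $\beta<\beta_S$.

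If $\gamma=1$, then (\ref{lower}) follows from Lemma \ref{linear}(c). Suppose that $\gamma<1$. Let $y_0$ minimize $2y^2-U$, so that $y_0\ne0$. Take $h$ from Lemma \ref{peak} and put $\xi_i=\langle P_if,h\rangle$. By (\ref{psi}) and (\ref{dual}),
\[
Q(\psi_f)\ge\frac{2\,|V_2(f)\xi_1-V_1(f)\xi_2|}{V(f)^2\,\|h\|_n}.
\]
We must exclude cancellation inside the integrals $\xi_i$, and between the two terms of the numerator. The next two lemmas do so. Together with $\var\xi_1+\var\xi_2\ge\frac12\var(\xi_1+\xi_2)$, they prove (\ref{lower}).

\begin{lemma}
$\var(\xi_1+\xi_2)\ge T^{-\gamma+o(1)}$.
\end{lemma}

\begin{proof}
We have $\xi_1+\xi_2=\int fw\,dx$, where $w=(h-\bar h)p$ and $\bar h=\int h\,d\mu$. The spectral density of $k$ is Gaussian. So there are constants $c,c'>0$ such that
\begin{equation}\label{spectral}
\var(\xi_1+\xi_2)\ge c\int|\hat w(\omega)|^2e^{-c'|\omega|^2}d\omega ,
\end{equation}
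where $\hat w$ is the Fourier transform of $w$. The function $hp$ is the product of $w_1(x^{(i_0)})$ and a fixed Gaussian function of the other coordinates, with $w_1(u)=g(u/\sqrt L)e^{-u^2}$. For $|\eta|\le1$,
\[
|w_1(\sqrt L(y+i\eta))|^2\le T^{\Theta(y,\eta)+o(1)},\qquad\Theta(y,\eta)=U(y+i\eta)-2y^2+2\eta^2 .
\]

We have $\max_y\Theta(y,0)=-\gamma$, and we claim that $\max_y\Theta(y,\eta)\le-\gamma+o(|\eta|)$ as $\eta\to0$. On $I$ we have $\Theta(y,0)\le-1<-\gamma$. So $\Theta(y,\eta)<-\gamma$ for $y$ in a neighborhood of $I$ and small $\eta$. For the other $y$, the derivative $\partial_\eta U$ is uniformly continuous and vanishes at $\eta=0$, by Proposition \ref{obstacle}. This proves the claim.

Given $\epsilon>0$, fix $\eta\in(0,1]$ with $\max_y\Theta(y,\pm\eta)\le-\gamma+\epsilon\eta$. We compute $\hat w_1$ on the real line and on the lines $\R\pm i\eta\sqrt L$. This gives
\[
|\hat w_1(\omega)|\le T^{-\gamma/2+o(1)}\min\big\{1,\ T^{\epsilon\eta/2}e^{-\eta\sqrt L|\omega|}\big\}.
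\]
In particular $|\bar h|$ and $\int|\hat w_1|$ are at most $T^{-\gamma/2+o(1)}$. The part of $\int|\hat w_1|$ over $|\omega|>\epsilon\sqrt L$ is at most $T^{-\gamma/2-\epsilon\eta/2+o(1)}$. The other factors of $hp$, and $p$ itself, have Gaussian transforms. With $K=[-\epsilon\sqrt L,\epsilon\sqrt L]^d$, we conclude that $\int_{K^c}|\hat w|\le T^{-\gamma/2-\delta}$ for some $\delta>0$ and all large $T$.

On the other hand, $|h(x_0)|p(x_0)=T^{-\gamma/2+o(1)}$ and $|\bar h|p(x_0)\le T^{-\gamma/2-y_0^2+o(1)}$. So $|w(x_0)|=T^{-\gamma/2+o(1)}$, and Fourier inversion gives $\int_K|\hat w|\ge T^{-\gamma/2+o(1)}$. By the Cauchy--Schwarz inequality, the right side of (\ref{spectral}) is at least $T^{-\gamma-c'd\epsilon^2+o(1)}$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}
$(\var\xi_1+\var\xi_2)^{1/2}\big/\,|V_2(f)\xi_1-V_1(f)\xi_2|=O_P(1)$.
\end{lemma}

\begin{proof}
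Normalize so that $\var\xi_1+\var\xi_2=1$. The centered Gaussian vectors $(f,\xi_1,\xi_2)$ form a tight family in $L^2_\mu\times\R^2$. Any limit in law $Y$ is centered Gaussian with the same normalization. It suffices to prove that $\Pi(Y)\ne0$ almost surely, where
\[
\Pi(g,u_1,u_2)=V_2(g)u_1-V_1(g)u_2 .
\]
The support $E$ of $Y$ is a linear space whose projection on $L^2_\mu$ is dense. At least one of $u_1,u_2$ is not identically zero on $E$. By symmetry we may assume that it is $u_1$.

Suppose that $\Pi$ vanishes on $E$. Then $V_1(g)u_2=0$ on the hyperplane $\{u_1=0\}$ of $E$. As $P_1$ has infinite rank, $V_1(g)$ does not vanish identically on this hyperplane. Hence $u_2$ does, so $u_2=cu_1$ on $E$ for some $c$. It follows that $V_2=cV_1$ on $E$, and on $L^2_\mu$ by density. This is false for a nonzero $g$ in the range of $P_2$.

The Cameron--Martin space of $Y$ is dense in $E$, so it contains a unit vector $Y_1$ with $\Pi(Y_1)\ne0$. Write $Y=NY_1+Y_0$, with $N$ standard normal and independent of $Y_0$. Given $Y_0$, $\Pi(Y)$ is a cubic polynomial in $N$ with leading coefficient $\Pi(Y_1)$. It is therefore almost surely nonzero.
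\end{proof}

\section{Proof of Corollary \ref{MC}}

Given the design, $\E\int(f-\hz)^4d\mu=3\int\sigma_{T,n}^4d\mu\le3\,\IMSE_{T,n}$. So $\hz\to f$ in $L^4_\mu$ and $\E_X|W_1(\hz)-W_1(f)|^2\to0$, both in probability. By Chebyshev's inequality, the vectors $m^{-1/2}\sum_{i\le m}(W_i(g)-\E_XW_i(g))$ for $g=\hz$ and $g=f$ are $O_P(1)$ and differ by $o_P(1)$. We have $S(g)=\Phi(\E_XW_1(g))$, and $\Phi$ is $C^1$ near $\E_XW_1(f)$. Hence
\[
\sqrt m\,\big(S_m(\hz)-S_m(f)\big)=\sqrt m\,\big(S(\hz)-S(f)\big)+o_P(1).
\]
By Theorems \ref{thm1} and \ref{thm2}, $|S(\hz)-S(f)|=T^{-\gamma(\beta)/2+o_P(1)}$. Since $\sqrt m\,(S_m(f)-S(f))=O_P(1)$, both assertions follow. \qed

\end{document}
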